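\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[High-dimensional CCA: a short proof]{Canonical correlation coefficients
of high-dimensional Gaussian vectors: a short proof in the finite rank case}
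\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62H20, 60B20}
\keywords{Canonical correlation analysis, MANOVA ensemble, finite rank
perturbation, largest eigenvalues, eigenvalue sticking}

\begin{document}

\begin{abstract}
Let $\mathbf x$ and $\mathbf y$ be jointly Gaussian vectors whose dimensions are
proportional to the sample size and whose cross-covariance matrix has bounded
rank. Bao, Hu, Pan and Zhou found a phase transition for the largest sample
canonical correlations. They determined the almost sure limits, the Gaussian
type fluctuations of the outliers, and the Tracy--Widom fluctuations at the edge.
We give a short proof of these three results in their full generality. Regressing
out the correlated coordinates of $\mathbf y$ factors the problem exactly into a
null MANOVA matrix and an independent matrix of fixed size. One integration by
parts supplies the estimates for the first factor, and the central limit theorem
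handles the second. Eigenvalue sticking then follows from the Poisson formula,
without rigidity of eigenvalues and without induction on the rank.
\end{abstract}

\maketitle

\section{Introduction}

Canonical Correlation Analysis (CCA), which goes back to Hotelling \cite{Hot},
describes the dependence between two random vectors through their most strongly
correlated linear combinations. Let $\mathbf x\in\R^p$ and $\mathbf y\in\R^q$ be
centered and jointly Gaussian, with nonsingular covariance matrices $\Sigma_{xx}$,
$\Sigma_{yy}$ and cross-covariance matrix $\Sigma_{xy}$. The squared canonical
correlation coefficients $r_1\ge r_2\ge\cdots$ are the eigenvalues of
$\Sigma_{xx}^{-1}\Sigma_{xy}\Sigma_{yy}^{-1}\Sigma_{yx}$. Arrange $n$ independent
observations as the columns of a $p\times n$ matrix $X$ and a $q\times n$ matrix
$Y$. The sample counterparts $\lambda_1\ge\lambda_2\ge\cdots$ of the $r_i$ are the
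eigenvalues of the \emph{CCA matrix}
\[
C_{xy}:=(XX')^{-1}XY'(YY')^{-1}YX'.
\]
As usual, the case of an unknown mean reduces to this one with $n-1$ observations.

If $p$ and $q$ are comparable to $n$, then $\lambda_i$ does not estimate $r_i$
consistently. For $\Sigma_{xy}$ of finite rank, Bao, Hu, Pan and Zhou \cite{BHPZ}
showed that $\lambda_i$ undergoes a transition of the kind discovered in
\cite{BBP}. Several other approaches have appeared since. Ma and Yang \cite{MY}
and Yang \cite{Yang2} treated non-Gaussian data, starting from the anisotropic
local law of \cite{Yang1}. Hou, Zhang, Bai and Hu \cite{HZBH} obtained the outliers
from a theory of spiked noncentral Fisher matrices. Bykhovskaya and Gorin
\cite{BG} derived an exact master equation, which also describes the canonical
variables. Together with Sodin \cite{BGS}, they analyzed the critical window,
taking a local law and the Airy limit of the null model as inputs. For the
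canonical directions, see Pu, Zhang and Hu \cite{PZH}.

Our purpose is to give a short proof of the three main theorems of \cite{BHPZ}.
We keep the hypotheses of that paper.

\begin{ass}[On the dimensions]\label{ass.dim}
We have $p>q$ and, as $n\to\infty$,
\[
c_1:=p/n\to y_1>0,\qquad c_2:=q/n\to y_2>0,\qquad y_1+y_2<1.
\]
\end{ass}

We abbreviate
\[
\varpi:=c_1c_2,\qquad \vartheta:=(1-c_1)(1-c_2),\qquad b:=c_1+c_2-2c_1c_2,
\]
and define the threshold and the spectral edges by
\[
r_c:=\sqrt{\varpi/\vartheta}\in(0,1),\qquad
d_\pm:=\big(\sqrt{c_1(1-c_2)}\pm\sqrt{c_2(1-c_1)}\big)^2=b\pm2\sqrt{\vartheta\varpi}.
\]

\begin{ass}[On the rank]\label{ass.rank}
There is a fixed integer $k\ge1$ such that $r_i=0$ for $i>k$. The numbers
$r_1,\dots,r_k\in[0,1]$ may depend on $n$. We let $k_0$ be the number of indices
$i$ with $r_i>r_c$.
\end{ass}

An event holds with \emph{overwhelming probability} if its complement has
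probability $O(n^{-\ell})$ for every fixed $\ell$. Two $n$-dependent numbers are
\emph{well separated} if their distance is bounded below by a positive constant
for large $n$.

\subsection{The null case: MANOVA ensemble}

We collect here the known results on random matrices that will be used. They all
concern independent $\mathbf x$ and $\mathbf y$. In that case we denote the
nonzero eigenvalues of $C_{xy}$ by $\mathring\lambda_1\ge\dots\ge\mathring\lambda_q$
and call them the MANOVA ensemble with parameters $(p,q,n)$.

\begin{thm}\label{thm.null}
Under Assumption \ref{ass.dim} the following hold.
\begin{itemize}
\item[(i)] \textup{(\cite[Chapter 11]{Mui})} The unordered eigenvalues have a
density on $[0,1]^q$ proportional to
\[
\prod_{i<j}|x_i-x_j|\prod_{j}x_j^{(p-q-1)/2}(1-x_j)^{(n-p-q-1)/2}.
\]
\item[(ii)] \textup{(\cite{Wac})} Their empirical distribution converges weakly,
in probability, to a law with support $[\lim d_-,\lim d_+]$.
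\item[(iii)] \textup{(\cite{Joh,HPZ}; in this form, \cite[Theorem 2.7]{Yang1})}
With $F_1$ the Type 1 Tracy--Widom law,
\[
\frac{n^{2/3}(\mathring\lambda_1-d_+)}{\xi_{tw}}\Longrightarrow F_1,\qquad
\xi_{tw}^3:=\frac{d_+^2(1-d_+)^2}{\sqrt{\vartheta\varpi}}.
\]
\end{itemize}
\end{thm}

By (ii) and (iii), $\mathring\lambda_i-d_+\to0$ in probability for each fixed $i$.
Now $\mathring\lambda_i^{1/2}$ is distributed as the $i$th singular value of a
$p\times q$ corner of a Haar matrix in $SO(n)$. This is a $1$-Lipschitz function
for the Hilbert--Schmidt norm, and any such function differs from its median by
more than $t$ with probability at most $Ce^{-cnt^2}$ \cite{GM,Mec}. Hence, for
fixed $i$ and $\delta>0$,
\begin{equation}\label{eq.nulledge}
|\mathring\lambda_i-d_+|\le\delta\quad\text{with overwhelming probability.}
\end{equation}
Apart from \eqref{eq.nulledge}, part (iii) is needed only to identify the limit
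law in \eqref{eq.TW} below.

\subsection{Finite rank case}

For $r\in[r_c,1]$, set
\begin{align*}
\gamma(r)&:=r(1-c_1+c_1r^{-1})(1-c_2+c_2r^{-1})=\vartheta r+b+\varpi/r,\\
\xi^2(r)&:=(1-r)^2(2\vartheta r+b)(\vartheta r^2-\varpi)/r^2.
\end{align*}
Let $\cG_m$ denote an $m\times m$ symmetric matrix whose entries are, up to
symmetry, independent $N(0,1+\delta_{ij})$ variables. The next three theorems are
those of \cite{BHPZ}, and Assumptions \ref{ass.dim} and \ref{ass.rank} are in force
in all of them.

\begin{thm}[Limits]\label{thm.lim}
Put $\theta_i:=\gamma(r_i)$ for $i\le k_0$ and $\theta_i:=d_+$ for $i>k_0$. For
each fixed $i$ and $\delta>0$, we have $|\lambda_i-\theta_i|\le\delta$ with
overwhelming probability. In particular, $\lambda_i-\theta_i\to0$ almost surely.
\end{thm}

\begin{thm}[Fluctuations of the outliers]\label{thm.out}
Suppose that $r_j=r$ for all $j\in J=\{j_0+1,\dots,j_0+m\}$, where $m$ is fixed
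and $r>r_c$. Suppose also that $r$ is well separated from $r_c$, from $1$, and
from every $r_i$ with $i\notin J$. Then the vector
\[
\Big(\frac{\sqrt n\,(\lambda_j-\gamma(r))}{\xi(r)}\Big)_{j\in J}
\]
converges weakly to the vector of decreasingly ordered eigenvalues of $\cG_m$.
\end{thm}

\begin{thm}[Fluctuations of the sticking eigenvalues]\label{thm.stick}
Suppose that $r_1,\dots,r_k$ are well separated from $r_c$. One can couple
$C_{xy}$ with a null CCA matrix with the same parameters $(p,q,n)$ and eigenvalues
$\mathring\lambda_i$ so that, for every fixed $\mathfrak m$ and $\varepsilon>0$,
\begin{equation}\label{eq.stick}
\max_{1\le i\le\mathfrak m}|\lambda_{k_0+i}-\mathring\lambda_i|\le n^{-1+\varepsilon}
\end{equation}
with overwhelming probability. Consequently,
\begin{equation}\label{eq.TW}
n^{2/3}(\lambda_{k_0+1}-d_+)/\xi_{tw}\Longrightarrow F_1 .
\end{equation}
\end{thm}

Two observations shorten the proof. The first is that $C_{xy}$ has exactly the
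spectrum of a rank $k$ multiplicative perturbation of an independent,
orthogonally invariant MANOVA matrix, and that the $r_i$ enter only through a
$k\times k$ matrix (Proposition \ref{pro.fact}). This is a matrix form of the
classical factorization of Wilks' statistic by successive regressions
\cite[Chapter 8]{And}. It places the problem in the setting of Benaych-Georges and
Nadakuditi \cite{BN} and of Benaych-Georges, Guionnet and Ma\"ida \cite{BGM}, whose
reduction to a $k\times k$ problem we follow. Only one scalar resolvent trace
remains, in place of the mixed traces of Wishart matrices computed in \cite{BHPZ}.
We estimate it by taking high moments of the loop equation, a method due to
Bourgade, Mody and Pain \cite{BMP}. The estimate is easy to exploit here because
the limiting equation has a double root at $d_+$, so that no branch has to be
selected near the edge.

The second observation concerns sticking. The proofs in \cite{BHPZ,MY} use
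rigidity of eigenvalues, as does \cite{KY} for Wigner matrices. But it is enough to
count the eigenvalues above \emph{one} point of each short interval, and the
Poisson formula provides a point at which the count is known
(Lemma \ref{lem.poisson}). The harmonic measure argument behind that lemma is
classical. It underlies Boole's identity and the Cauchy law for the boundary values
of Herglotz functions; see Aizenman and Warzel \cite{AW}.

\subsection{Organization and notations}

Section \ref{s.pre} contains elementary preliminaries, and Section \ref{s.count}
gives the factorization and an equation that counts eigenvalues. Theorems
\ref{thm.lim}, \ref{thm.out} and \ref{thm.stick} are proved in Sections
\ref{s.lim}, \ref{s.out} and \ref{s.stick}. The four lemmas left open there are
proved in Sections \ref{s.K} and \ref{s.loop}.

The letters $C,c$ denote positive constants independent of $n$, and $n$ is always
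large. We write $\|A\|$ and $\|A\|_{\rm HS}$ for the operator and Hilbert--Schmidt
norms, $A_J$ for the $J\times J$ block of $A$, and $n_+(A)$ for the number of
positive eigenvalues of a symmetric $A$. A \emph{standard Gaussian} matrix has
i.i.d.\ $N(0,1)$ entries, and $\cW_m(\nu)$ is the law of $ZZ'$ for such a matrix of
size $m\times\nu$. We write $A\prec\zeta$, or $A=O_\prec(\zeta)$, if for every
$\varepsilon>0$ we have $\|A\|\le n^\varepsilon\zeta$ with overwhelming
probability, uniformly in any deterministic parameters. By Markov's inequality this
holds if every moment of $\|A\|/\zeta$ is bounded.

\section{Preliminaries}\label{s.pre}

The function $\gamma$ increases on $[r_c,1]$ from $d_+$ to $1$, and
\begin{equation}\label{eq.gamma}
\gamma'(r)=\frac{\vartheta r^2-\varpi}{r^2}\le1,\qquad
1-\gamma(r)=\frac{(1-r)(\vartheta r-\varpi)}{r}.
\end{equation}
Put $a(r):=c_1+(1-c_1)r$, and define $s$ on $[d_+,1]$ by $s(\gamma(r)):=1/a(r)$.
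Then $s(1)=1$ and, for $r>r_c$,
\begin{equation}\label{eq.sprime}
s'(\gamma(r))=-\frac{(1-c_1)r^2}{a(r)^2(\vartheta r^2-\varpi)}\le-(1-c_1).
\end{equation}
Since $r\gamma(r)=a(r)(c_2+(1-c_2)r)$, substitution shows that $w=s(z)$ is a root of
\begin{equation}\label{eq.P}
\cP(z,w):=c_1zw^2-(z+c_1-c_2)w+1-c_2 .
\end{equation}
The discriminant of this quadratic is $(z-d_-)(z-d_+)$. In particular,
\begin{equation}\label{eq.double}
\cP(d_+,w)=c_1d_+(w-s(d_+))^2 .
\end{equation}

If $S\sim\cW_m(\nu)$ with $m$ fixed and $cn\le\nu\le n$, then $S$ is a sum of
$\nu$ i.i.d.\ matrices, and
\begin{equation}\label{eq.wishart}
S/\nu-I\prec n^{-1/2},\qquad \sqrt\nu\,(S/\nu-I)\Longrightarrow\cG_m .
\end{equation}
We also need the following standard fact.

\begin{lem}\label{lem.haar}
Let $U$ be uniform on the $p\times k$ matrices with $U'U=I$. Let
$D=\diag(D_1,\dots,D_p)$ be deterministic and complex, and put $\bar D:=p^{-1}\tr D$.
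Then
\[
U'DU-\bar DI\prec n^{-1}\|D\|_{\rm HS}.
\]
If $D$ is real, $\|D\|\le C$ and $p^{-1}\tr D^2-\bar D^2\to v$, then
$\sqrt p\,(U'DU-\bar DI)\Longrightarrow\sqrt v\,\cG_k$.
\end{lem}

\begin{proof}
Take independent $\mathbf u_1,\dots,\mathbf u_p\sim N(0,I_k)$ and let
$S:=\sum_j\mathbf u_j\mathbf u_j'$. We may realize $U$ as the matrix with rows
$\mathbf u_j'S^{-1/2}$. As $\sum_j(D_j-\bar D)=0$,
\[
U'DU-\bar DI=S^{-1/2}\Big[\sum_j(D_j-\bar D)(\mathbf u_j\mathbf u_j'-I)\Big]S^{-1/2}.
\]
The summands are independent and centered. Up to symmetry, the entries of
$\mathbf u_j\mathbf u_j'-I$ are uncorrelated and have the same variances as those
of $\cG_k$. Now use \eqref{eq.wishart}, with the Marcinkiewicz--Zygmund inequality
for the first claim and Lyapunov's theorem for the second.
\end{proof}

\section{Counting equation}\label{s.count}

Nonsingular linear transformations of $\mathbf x$ and of $\mathbf y$ do not change
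the $\lambda_i$. We may therefore assume that
\begin{equation}\label{eq.model}
X=TY+(I-TT')^{1/2}W,\qquad
T=\diag(\sqrt{r_1},\dots,\sqrt{r_k})\oplus\mathbf 0_{(p-k)\times(q-k)},
\end{equation}
where $W$ and $Y$ are independent and standard Gaussian. Let $P_x$ and $P_y$ be
the orthogonal projections onto the row spaces of $X$ and $Y$. Let $Y_1$ consist of
the first $k$ rows of $Y$, and define the $k\times k$ matrix
\begin{equation}\label{eq.K}
K:=(Y_1Y_1')^{-1/2}\,Y_1P_xY_1'\,(Y_1Y_1')^{-1/2}\ge0 .
\end{equation}

\begin{pro}[Factorization]\label{pro.fact}
There are random matrices $\Lambda=\diag(\mu_1,\dots,\mu_p)$ and
$U\in\R^{p\times k}$ with the following properties.
\begin{itemize}
\item[(i)] $\mu_1\ge\dots\ge\mu_{q-k}$ form a MANOVA ensemble with parameters
$(p,q-k,n-k)$, and the other $\mu_j$ vanish. Moreover, $\Lambda$ is a function of
$(W,Y)$ that does not depend on $T$.
\item[(ii)] $U$ is uniform on $\{U'U=I\}$, and $\Lambda,U,K$ are independent.
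\item[(iii)] $C_{xy}$ has the same eigenvalues as
$\Lambda+(I-\Lambda)^{1/2}UKU'(I-\Lambda)^{1/2}$.
\end{itemize}
\end{pro}

\begin{proof}
Choose an $n\times n$ orthogonal matrix $\Omega$, depending only on $Y$, whose
first $k$ columns are $Y_1'(Y_1Y_1')^{-1/2}$ and whose first $q$ columns span the
row space of $Y$. Then $W\Omega=[W_1,Z]$, with $Z$ of size $p\times(n-k)$, is
standard Gaussian and independent of $Y$. Write $Z=(ZZ')^{1/2}O$. By rotation
invariance, $O$ is uniform on $\{OO'=I\}$ and independent of
$\mathcal F:=\sigma(Y,W_1,ZZ')$.

The last $n-k$ columns of $TY\Omega$ vanish. So the first $k$ columns of $X\Omega$
are $\mathcal F$-measurable, and the others form the matrix
$(I-TT')^{1/2}(ZZ')^{1/2}O$. It follows that $XX'$ is $\mathcal F$-measurable and
that
\[
(XX')^{-1/2}X\Omega=[A,\;BO],
\]
with $\mathcal F$-measurable $A\in\R^{p\times k}$ and $B\in\R^{p\times p}$. The
left side has orthonormal rows, so $AA'+BB'=I$. Also $A'A=K$.

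Let $O_1$ consist of the first $q-k$ columns of $O$, and put $\Phi:=O_1O_1'$. This
is the symmetrized CCA matrix of $Z$ against a fixed subspace of dimension $q-k$ in
$\R^{n-k}$. Its ordered eigenvalues $\mu_j$ therefore satisfy (i). The matrix
$C_{xy}$ is similar to
\[
(XX')^{-1/2}XP_yX'(XX')^{-1/2}=AA'+B\Phi B'=I-B(I-\Phi)B',
\]
which has the same eigenvalues as $I-(I-\Phi)^{1/2}B'B(I-\Phi)^{1/2}$. Now $B'B$ is
orthogonally similar to $BB'=I-AA'$, and $AA'$ is orthogonally similar to
$K\oplus\mathbf 0$. Hence $B'B=I-VKV'$ for an $\mathcal F$-measurable
$V\in\R^{p\times k}$ with $V'V=I$.

Finally, $\Phi$ is independent of $\mathcal F$, and its law is invariant under
orthogonal conjugation. Choosing an eigenbasis uniformly at random, we may write
$\Phi=H\Lambda H'$ with $H$ Haar distributed and independent of
$(\Lambda,\mathcal F)$. Then $U:=H'V$ satisfies (ii) and (iii).
\end{proof}

By (i), the bound \eqref{eq.nulledge} applies to the $\mu_i$. For $z$ outside the
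spectrum of $\Lambda$, define
\[
h(z):=(I-\Lambda)(z-\Lambda)^{-1},\qquad g(z):=\frac1p\tr h(z),\qquad
G(z):=U'h(z)U .
\]
Let $\cN_\lambda(x)$ and $\cN_\mu(x)$ be the numbers of $\lambda_i$ and of $\mu_i$
that exceed $x$.

\begin{cor}\label{cor.count}
We have $\lambda_i\ge\mu_i$ for all $i$. If $K$ is invertible and
$x\in\R\setminus\{\mu_1,\dots,\mu_p\}$, then
\begin{equation}\label{eq.count}
\cN_\lambda(x)=\cN_\mu(x)+n_+(M(x)),\qquad M(x):=G(x)-K^{-1}.
\end{equation}
\end{cor}

\begin{proof}
The perturbation in Proposition \ref{pro.fact}(iii) is positive semidefinite, which
gives the first claim. For the second, compute $n_+$ of
\[
\begin{pmatrix}\Lambda-x&(I-\Lambda)^{1/2}U\\ U'(I-\Lambda)^{1/2}&-K^{-1}\end{pmatrix}
\]
in two ways, by taking the Schur complement of each diagonal block.
\end{proof}

\section{Limits}\label{s.lim}

We need one estimate for each of the two terms of $M(x)$. They are proved in
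Sections \ref{s.K} and \ref{s.loop}, respectively.

\begin{lem}\label{lem.K}
With overwhelming probability $K$ is invertible, and
\[
K^{-1}=\diag\big(1/a(r_1),\dots,1/a(r_k)\big)+O_\prec(n^{-1/2}).
\]
\end{lem}

\begin{lem}\label{lem.g}
For every small fixed $\delta>0$, we have
$\sup_{d_++\delta\le x\le1}|g(x)-s(x)|\prec n^{-2/3}$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm.lim}]
Let $\delta$ be small and let $x\in[d_++\delta,1]$ be deterministic. By
\eqref{eq.nulledge}, with overwhelming probability $\cN_\mu(x)=0$ and
$\|h(x)\|\le C$. Lemmas \ref{lem.haar}, \ref{lem.K} and \ref{lem.g} then give
\begin{equation}\label{eq.M}
M(x)=\diag\big(s(x)-1/a(r_i)\big)_{i\le k}+O_\prec(n^{-1/2}).
\end{equation}
The diagonal entries are nonincreasing in $i$. By \eqref{eq.count}, $\lambda_i>x$
if and only if $i\le k$ and the $i$th largest eigenvalue of $M(x)$ is positive.

For the upper bound take $x=\theta_i+\delta$. We may assume $x<1$ and $i\le k$.
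Since $1/a(r_i)\ge s(\theta_i)$, with equality for $i\le k_0$, \eqref{eq.sprime}
shows that the $i$th diagonal entry in \eqref{eq.M} is at most $-(1-c_1)\delta$.
So $\lambda_i\le\theta_i+\delta$ with overwhelming probability.

For the lower bound, suppose first that $\theta_i\ge d_++2\delta$, so that
$i\le k_0$. At $x=\theta_i-\delta$ the $i$th diagonal entry is at least
$(1-c_1)\delta$, and so $\lambda_i>\theta_i-\delta$. If instead
$\theta_i<d_++2\delta$, then $\lambda_i\ge\mu_i\ge d_+-\delta\ge\theta_i-3\delta$.
Both bounds hold with overwhelming probability. The almost sure statement follows
from the Borel--Cantelli lemma.
\end{proof}

\section{Fluctuations of the outliers}\label{s.out}

In this section the hypotheses of Theorem \ref{thm.out} hold, and we write
$\gamma=\gamma(r)$, $a=a(r)$ and $\xi=\xi(r)$. Note that $\gamma$ is well separated
from $d_+$ and $1$. Passing to subsequences, we may assume that $J$ is fixed and
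that $r$ converges. Coefficients in a limit law are understood to be evaluated at
the limiting parameters.

The matrices $K^{-1}$ and $G(\gamma)$ are independent, so we can treat them
separately. The first lemma is proved in Section \ref{s.K}.

\begin{lem}\label{lem.Kclt}
We have $\sqrt n\,\big((K^{-1})_J-a^{-1}I\big)\Longrightarrow\sigma_1\cG_m$, where
\[
\sigma_1^2:=\frac{(1-c_1)(1-r)^2\,(c_1+2(1-c_1)r)}{a^4}.
\]
\end{lem}

\begin{lem}\label{lem.Gclt}
We have $G'(\gamma)=s'(\gamma)I+o_p(1)$, where the primes denote derivatives.
Moreover, $\sqrt n\,(G(\gamma)-a^{-1}I)\Longrightarrow\sigma_2\cG_k$, where
\[
\sigma_2^2:=\frac{c_2(1-c_1)(1-r)^2}{a^2(\vartheta r^2-\varpi)}.
\]
\end{lem}

\begin{proof}
With overwhelming probability, $h$ and its first two derivatives are bounded in a
fixed neighborhood of $\gamma$, and so is $s''$. Comparing difference quotients of
step $n^{-1/3}$, we get $g'(\gamma)=s'(\gamma)+o_p(1)$ from Lemma \ref{lem.g}.
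Lemma \ref{lem.haar} with $D=h'(\gamma)$ now gives the first claim.

Since $h(z)^2=h(z)-(1-z)h'(z)$, we have
\begin{align*}
\frac1p\tr h(\gamma)^2-g(\gamma)^2
&=s(\gamma)-s(\gamma)^2-(1-\gamma)s'(\gamma)+o_p(1)\\
&=\frac{(1-c_1)(1-r)}{a^2}\Big(\frac{r(\vartheta r-\varpi)}{\vartheta r^2-\varpi}-1\Big)+o_p(1)
=c_1\sigma_2^2+o_p(1),
\end{align*}
by \eqref{eq.gamma} and \eqref{eq.sprime}. Apply Lemma \ref{lem.haar} to
$D=h(\gamma)$, conditionally on $\Lambda$. The centering $g(\gamma)$ may be replaced
by $s(\gamma)=a^{-1}$ because of Lemma \ref{lem.g}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.out}]
By the two lemmas and independence,
\begin{equation}\label{eq.Mclt}
\sqrt n\,M(\gamma)_J/\sigma\Longrightarrow\cG_m,\qquad \sigma^2:=\sigma_1^2+\sigma_2^2 .
\end{equation}
Expanding both sides in $r$ verifies that
\[
c_2a^2+(c_1+2(1-c_1)r)(\vartheta r^2-\varpi)=(1-c_1)r^2(2\vartheta r+b).
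\]
Together with \eqref{eq.sprime}, this gives
\[
\sigma^2=\frac{(1-c_1)^2(1-r)^2r^2(2\vartheta r+b)}{a^4(\vartheta r^2-\varpi)}
=\xi^2s'(\gamma)^2 .
\]
Fix $t\in\R$ and put $x_t:=\gamma+t\xi/\sqrt n$. By Taylor's formula and Lemma
\ref{lem.Gclt},
\begin{equation}\label{eq.taylor}
M(x_t)=M(\gamma)-n^{-1/2}\big(t\sigma I+o_p(1)\big).
\end{equation}
By \eqref{eq.M} and the separation hypothesis, with probability tending to one the
$J^c\times J^c$ block of $M(x_t)$ has a bounded inverse and exactly $j_0$ positive
eigenvalues. The $J\times J^c$ block is $O_\prec(n^{-1/2})$. Taking a Schur
complement in \eqref{eq.count} and using \eqref{eq.taylor}, we obtain, with
probability tending to one,
\[
\cN_\lambda(x_t)=j_0+n_+\big(M(x_t)_J+O_\prec(n^{-1})\big)
=j_0+n_+\big(\sqrt n\,M(\gamma)_J/\sigma-tI+o_p(1)\big).
\]
Let $\zeta_1\ge\dots\ge\zeta_m$ be the eigenvalues of $\sqrt n\,M(\gamma)_J/\sigma$.
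For any fixed $t_1,\dots,t_m$, it follows that
\[
\P\big(\lambda_{j_0+l}>x_{t_l}\text{ for all }l\le m\big)
=\P\big(\zeta_l+o_p(1)>t_l\text{ for all }l\le m\big)+o(1).
\]
The theorem follows from \eqref{eq.Mclt}, since the ordered eigenvalues of $\cG_m$
have no atoms.
\end{proof}

\section{Fluctuations of the sticking eigenvalues}\label{s.stick}

Near the edge, $G$ is almost constant slightly above the real axis. The following
lemma is proved in Section \ref{s.loop}.

\begin{lem}\label{lem.edge}
Fix $\varepsilon\in(0,1)$ and put $\eta:=n^{-1+\varepsilon}$. Uniformly in
deterministic $E\in[d_+/2,1]$, with overwhelming probability,
\[
\|G(E+\ii\eta)-s(d_+)I\|\le C|E-d_+|^{1/2}+o(1).
\]
Here the term $o(1)$ is deterministic, and neither it nor $C$ depends on $E$.
\end{lem}

A deterministic lemma transfers this bound to a point on the real axis. It makes
no assumption on the spacing of the poles.

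\begin{lem}\label{lem.poisson}
Let $F(z)=F_0+\sum_{j=1}^pF_j/(z-\mu_j)$, where the $\mu_j$ are real, the $F_j$ are
real symmetric $k\times k$ matrices, and $F_j\ge0$ for $j\ge1$. Let $E\in\R$ and
$\eta,\kappa>0$. If $\|F(E+\ii\eta)\|<\kappa/(4k)$, then $\|F(x)\|<\kappa$ for some
$x\in(E-\eta,E+\eta)\setminus\{\mu_1,\dots,\mu_p\}$.
\end{lem}

\begin{proof}
For $\Im z>0$, the Hermitian part of $I+\ii F(z)/\kappa$ is at least $I$, so the
inverse of this matrix has norm at most $1$. Hence
\[
u(z):=\Re\tr\big[I-(I+\ii F(z)/\kappa)^{-1}\big]
\]
is bounded and harmonic in the upper half-plane, and $|u(z)|\le k\|F(z)\|/\kappa$.
In particular, $u(E+\ii\eta)<1/4$.

At a real point $x$ different from all $\mu_j$, the boundary value of $u$ is
$\sum_lf_l^2/(\kappa^2+f_l^2)$, where the $f_l$ are the eigenvalues of $F(x)$. This
is nonnegative, and it is at least $1/2$ if $\|F(x)\|\ge\kappa$. The Poisson kernel
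at $E+\ii\eta$ gives mass $1/2$ to $(E-\eta,E+\eta)$. If the conclusion failed, the
Poisson formula would give $u(E+\ii\eta)\ge1/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.stick}]
Since $s(d_+)=1/a(r_c)$, the number $s(d_+)-1/a(r_i)$ is positive for $i\le k_0$
and negative for $k_0<i\le k$. By hypothesis, its absolute value is at least
$2\kappa$ for some constant $\kappa>0$. Let $\eta=n^{-1+\varepsilon}$ with
$\varepsilon\in(0,1)$, and let $\delta>0$ be a sufficiently small constant. By
\eqref{eq.nulledge}, Lemmas \ref{lem.K} and \ref{lem.edge}, and a union bound, the
following hold together with overwhelming probability:
\begin{itemize}
\item $|\mu_i-d_+|\le\delta$ for all $i\le\mathfrak m$;
\item $\|K^{-1}-\diag(1/a(r_i))\|<\kappa$;
\item $\|G(E+\ii\eta)-s(d_+)I\|<\kappa/(4k)$ for all $E\in\eta\mathbb Z$ with
$|E-d_+|\le2\delta$.
\end{itemize}
For each such $E$, apply Lemma \ref{lem.poisson} to $F=G-s(d_+)I$. We obtain a
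point $x$ with $|x-E|<\eta$ at which $M(x)$ is at distance less than $2\kappa$ from
$\diag(s(d_+)-1/a(r_i))$. Thus $n_+(M(x))=k_0$, and \eqref{eq.count} reads
\begin{equation}\label{eq.shift}
\cN_\lambda(x)=\cN_\mu(x)+k_0 .
\end{equation}

Given $i\le\mathfrak m$, take one grid point $E$ in $[\mu_i-2\eta,\mu_i-\eta]$ and
one in $[\mu_i+\eta,\mu_i+2\eta]$. The corresponding points $x_-$ and $x_+$ satisfy
\eqref{eq.shift} and
\[
\mu_i-3\eta<x_-<\mu_i<x_+<\mu_i+3\eta .
\]
Therefore $\cN_\lambda(x_-)\ge k_0+i>\cN_\lambda(x_+)$, and so
\begin{equation}\label{eq.stickmu}
|\lambda_{k_0+i}-\mu_i|\le3\eta .
\end{equation}

Now let $\mathring\lambda_i$ be the eigenvalues of the CCA matrix of the independent
pair $(W,Y)$ in \eqref{eq.model}. This is the case $T=0$ of our model. It has no
outliers and, by Proposition \ref{pro.fact}(i), it has the \emph{same} $\mu_i$.
Hence \eqref{eq.stickmu} also gives $|\mathring\lambda_i-\mu_i|\le3\eta$ with
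overwhelming probability. As $\varepsilon$ is arbitrary, \eqref{eq.stick} follows.
Taking $\varepsilon<1/3$ and using Theorem \ref{thm.null}(iii) gives \eqref{eq.TW}.
\end{proof}

\section{Proofs of Lemmas \ref{lem.K} and \ref{lem.Kclt}}\label{s.K}

Let $R:=\diag(r_1,\dots,r_k)$, and let $X_1$ consist of the first $k$ rows of $X$.
Regressing $Y_1$ on $X$, we may write $Y_1=R^{1/2}X_1+(I-R)^{1/2}\Xi$, with $\Xi$
standard Gaussian and independent of $X$. Put
\[
S:=Y_1Y_1'\sim\cW_k(n),\qquad S_0:=\Xi(I-P_x)\Xi'\sim\cW_k(n-p).
\]
Since $X_1(I-P_x)=0$, the definition \eqref{eq.K} becomes
\begin{equation}\label{eq.IK}
I-K=S^{-1/2}(I-R)^{1/2}S_0(I-R)^{1/2}S^{-1/2}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem.K}]
By \eqref{eq.wishart} and \eqref{eq.IK}, $I-K=(1-c_1)(I-R)+O_\prec(n^{-1/2})$. It
remains to note that $1-(1-c_1)(1-r_i)=a(r_i)\ge c_1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.Kclt}]
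Expand \eqref{eq.IK}, and then the inverse of $K$, to first order. Since $R$ is
diagonal and $R_J=rI$, we get
\begin{equation}\label{eq.Kexp}
(K^{-1})_J-a^{-1}I=\frac{(1-c_1)(1-r)}{a^2}
\Big(\frac{S_0}{n-p}-\frac Sn\Big)_J+O_\prec(n^{-1}).
\end{equation}
Let $\hat X$ consist of the rows of $X$ with index in $J$, and put
$S_1:=\hat X\hat X'$. Given $X$, express $\Xi$ in an orthonormal basis of $\R^n$
whose first $m$ vectors are the rows of $S_1^{-1/2}\hat X$ and whose first $p$
vectors span the row space of $X$. This yields
\[
S_J=rS_1+\sqrt{r(1-r)}\,\big(S_1^{1/2}\Gamma'+\Gamma S_1^{1/2}\big)
+(1-r)\big(\Gamma\Gamma'+S_2+(S_0)_J\big).
\]
Here $(S_0)_J\sim\cW_m(n-p)$, $S_1\sim\cW_m(n)$, $S_2\sim\cW_m(p-m)$ and the
$m\times m$ standard Gaussian matrix $\Gamma$ are independent. Also,
$\Gamma+\Gamma'$ is distributed as $\sqrt2\,\cG_m$. By \eqref{eq.wishart},
$\sqrt n\,(S_0/(n-p)-S/n)_J$ converges weakly to a linear combination of four
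independent copies of $\cG_m$. The squares of the coefficients add up to
\[
\Big(\frac1{\sqrt{1-c_1}}-(1-r)\sqrt{1-c_1}\Big)^2+r^2+(1-r)^2c_1+2r(1-r)
=\frac{c_1}{1-c_1}+2r .
\]
Inserting this in \eqref{eq.Kexp} gives the stated value of $\sigma_1^2$.
\end{proof}

\section{Proofs of Lemmas \ref{lem.g} and \ref{lem.edge}}\label{s.loop}

Both lemmas come from a single estimate for $Q(z):=\cP(z,g(z))$, with $\cP$ as in
\eqref{eq.P}. For $z=E+\ii\eta$ with $\eta>0$, we shall use the identity
\begin{equation}\label{eq.ward}
\frac1p\sum_{j=1}^p\frac{1-\mu_j}{|z-\mu_j|^2}=\frac{|\Im g(z)|}{\eta}.
\end{equation}

\begin{lem}\label{lem.loop}
Uniformly in $E\in[d_+/2,1]$ and $\eta\in[1/n,1]$, we have
$Q(E+\ii\eta)\prec(n\eta)^{-1}$.
\end{lem}

\begin{proof}
Put $N:=q-k$. All sums in this proof run over $1,\dots,N$. By Theorem
\ref{thm.null}(i), the unordered $\mu_1,\dots,\mu_N$ have density
\[
\rho\propto\prod_{i<j}|\mu_i-\mu_j|\prod_j\mu_j^{(p-N-1)/2}(1-\mu_j)^{(n-p-q-1)/2}.
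\]
Let $f(x):=x(1-x)/(x-z)$. The density is absolutely continuous in each variable,
and $f(0)=f(1)=0$. Integration by parts therefore gives, for smooth $\Psi$,
\begin{equation}\label{eq.ibp}
\E[L\Psi]=-\E\sum_jf(\mu_j)\,\partial_j\Psi,\qquad
L:=\sum_j\big(f'(\mu_j)+f(\mu_j)\,\partial_j\log\rho\big).
\end{equation}
We first compute $L$. Set
\[
\omega:=z(1-z),\qquad \tau:=\sum_j\frac1{\mu_j-z},\qquad
\mathcal R:=\sum_j\frac{\mu_j(1-\mu_j)}{(\mu_j-z)^2},
\]
and note that
\[
\frac{f(x)-f(y)}{x-y}=-1-\frac{\omega}{(x-z)(y-z)},\qquad
f'(x)=\frac{1-2x}{x-z}-\frac{x(1-x)}{(x-z)^2}.
\]
In $2L$, one copy of $\sum_jf'(\mu_j)$ supplies the diagonal of the double sum of
difference quotients, and the other combines with the one-body terms. Thus
\begin{align*}
2L&=-N^2-\omega\tau^2+\sum_j\frac{(p-N)(1-\mu_j)-(n-p-q)\mu_j}{\mu_j-z}-\mathcal R\\
&=-\omega\tau^2+\big(p-N-(n-q-N)z\big)\tau-N(n-q)-\mathcal R .
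\end{align*}
By the definition of $g$, we have $\omega\tau=p(1-zg)-N(1-z)$. Substituting this,
we find
\[
-\frac{1-z}p\,(2L+\mathcal R)=(1-zg)(n-q-pg)+N(1-z)g=nQ-k(1-z)g,
\]
that is,
\begin{equation}\label{eq.QL}
Q=\frac{1-z}{n}\Big(kg-\frac{\mathcal R}p-\frac{2L}p\Big).
\end{equation}

By \eqref{eq.ward}, $|\mathcal R|/p\le|g|/\eta$. Since
$\partial_jg=(1-z)/(p(z-\mu_j)^2)$, the same identity gives
\[
\sum_j|f(\mu_j)\,\partial_jQ|
\le\frac{C(1+|g|)}p\sum_j\frac{1-\mu_j}{|z-\mu_j|^3}\le\frac{C(1+|g|)^2}{\eta^2}.
\]
Fix an integer $\ell\ge1$. Multiply \eqref{eq.QL} by
$\Psi=Q^{\ell-1}\overline Q^{\,\ell}$, take expectations, and use \eqref{eq.ibp}.
With $\Theta:=(1+|g|)/(n\eta)$, we obtain
\[
\E|Q|^{2\ell}\le C_\ell\,\E\big[\Theta|Q|^{2\ell-1}+\Theta^2|Q|^{2\ell-2}\big].
\]
All these moments are finite, because $|g|\le1/\eta$. By H\"older's inequality,
$\|Q\|_{L^{2\ell}}\le C_\ell\|\Theta\|_{L^{2\ell}}$. The leading coefficient $c_1z$
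of $\cP$ is bounded away from zero, so
\begin{equation}\label{eq.gQ}
|g|\le C(1+|Q|^{1/2}).
\end{equation}
Hence $\|Q\|_{L^{2\ell}}\le C_\ell\big(1+\|Q\|_{L^{2\ell}}^{1/2}\big)/(n\eta)$. As
$n\eta\ge1$, this implies $\|Q\|_{L^{2\ell}}\le C_\ell/(n\eta)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.g}]
Let $\mathcal I:=[d_++\delta,1]$. We work on the event $\mu_1\le d_++\delta/2$, which
has overwhelming probability. On this event $Q$ is analytic and bounded by a
constant in the complex $\delta/4$-neighborhood of $\mathcal I$, and it is real on
$\mathcal I$. Hence $Q(x)=\Re Q(x+\ii\eta)+O(\eta^2)$ for $x\in\mathcal I$. Apply
Lemma \ref{lem.loop} with $\eta=n^{-1/3}$ on a grid of mesh $1/n$. Since $Q$ has a
bounded derivative on $\mathcal I$, we get $\sup_{\mathcal I}|Q|\prec n^{-2/3}$.

For $x\in\mathcal I$, the two roots of $\cP(x,\cdot)$ are continuous in $x$ and at
least $\delta$ apart. So $g(x)$ is within $O_\prec(n^{-2/3})$ of one of them,
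simultaneously for all $x\in\mathcal I$. By continuity it follows the same root
throughout $\mathcal I$. That root is $s$, because $g(1)=1=s(1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.edge}]
Let $z=E+\ii\eta$. By Lemma \ref{lem.loop} and \eqref{eq.gQ}, with overwhelming
probability $|Q(z)|\le n^{-\varepsilon/2}$ and $|g(z)|\le C$. Then
\eqref{eq.double} gives
\[
c_1d_+|g(z)-s(d_+)|^2=|\cP(d_+,g(z))|\le n^{-\varepsilon/2}+C|z-d_+| .
\]
Moreover, $\|h(z)\|_{\rm HS}^2\le p|g(z)|/\eta\le Cn/\eta$ by \eqref{eq.ward}.
Lemma \ref{lem.haar}, applied conditionally on $\Lambda$, gives
$G(z)-g(z)I\prec(n\eta)^{-1/2}=n^{-\varepsilon/2}$. The two bounds together prove
the lemma.
\end{proof}

\end{document}
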